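# Nash angular equilibria in elliptic cones: a short algebraic proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iusem and Seeger showed that a proper critical pair of the elliptic cone defined by a symmetric positive definite matrix $A$ of order $n\ge2$ is a Nash angular equilibrium exactly when the associated eigenvalue $\mu$ satisfies $\mu\le 1+2\mu_{\min}(A)$. This note gives a short, self-contained proof of their theorem. The two vectors of the pair are used as basis vectors. For an acute pair, the equilibrium condition then says that $\kappa ab\le a^2$ for all $a,b\ge0$, where $\kappa$ is an explicit constant, and both implications follow at once. The non-acute case is immediate from criticality.

**Mathematical subject classification:** 52A40, 90C26.

**Key words:** convex cones, elliptic cones, critical pairs, Nash angular equilibria.

## 1 Introduction

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the standard inner product and norm of $\mathbb R^d$, and $\Sigma_d$ is the set of unit vectors. The dual of a closed convex cone $K$ is
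$$K^+=\{p\in\mathbb R^d:\ \langle p,w\rangle\ge0\ \text{ for all } w\in K\}.$$
The following terminology comes from Iusem and Seeger [4].

**Definition 1.** *Let $\bar u,\bar v\in K\cap\Sigma_d$ and $c=\langle\bar u,\bar v\rangle$. The pair $(\bar u,\bar v)$ is*

i) *antipodal if no two unit vectors of $K$ have inner product less than $c$;*

ii) *a Nash angular equilibrium if $\langle\bar u,w\rangle\ge c$ and $\langle w,\bar v\rangle\ge c$ for all $w\in K\cap\Sigma_d$;*

iii) *critical if $\bar v-c\bar u$ and $\bar u-c\bar v$ belong to $K^+$. A critical pair is proper if $|c|<1$.*

In a Nash angular equilibrium, the angle cannot be widened by moving only one of the two vectors. Clearly i) implies ii). Also, ii) implies iii). Indeed, for $w\in K$ the function $t\mapsto\langle\bar u,\bar v+tw\rangle-c\|\bar v+tw\|$ vanishes at $0$ and is nonnegative for $t\ge0$. Its derivative at $0$, namely $\langle\bar u-c\bar v,w\rangle$, is therefore nonnegative, and the same holds with $\bar u,\bar v$ exchanged.

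Critical pairs were studied in [5], and the theory was extended to two cones by Seeger and Sossa [7]. Numerical methods are developed in [6]. Seeger and Torki [8] examine the cones for which criticality and antipodality coincide.

Which critical pairs are Nash angular equilibria? For elliptic cones the complete answer is [4, Theorem 3], the central result of that paper, restated below as Theorem 1. The only proof known to the present author is the original one, which has five steps. Necessity is obtained by differentiating a quotient of radicals along a boundary path. Sufficiency requires a reduction to that path, a monotonicity argument in the smallest eigenvalue, a case distinction, and the differentiation of another quotient of radicals.

The proof given here replaces these computations by the squaring of one inequality. It rests on the familiar identity $(a+b)^2-(a-b)^2=4ab$, which underlies light-cone coordinates and the rotated form of the second-order cone (see [1]). The contribution of this note is to attach such coordinates to the critical pair itself. The shape of a critical pair, which [4] quotes from [5], is also proved below, so no result of those papers is assumed.

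The spectral cones in the second half of [4] are a separate topic and are not treated here. The commutation principle used for them already has a short proof, due to Gowda and Jeong [3]; see also [2].

## 2 Angular analysis of elliptic cones

Let $n\ge2$, and let $A\in\mathbb R^{n\times n}$ be symmetric and positive definite, with smallest eigenvalue $\mu_{\min}(A)$. The corresponding elliptic cone is
$$\mathcal E(A)=\big\{(x,r)\in\mathbb R^n\times\mathbb R:\ \sqrt{x^TAx}\le r\big\}.$$
To a proper critical pair $(\bar u,\bar v)$ of $\mathcal E(A)$ we attach the numbers
$$c=\langle\bar u,\bar v\rangle,\qquad \mu=\frac{1+c}{1-c}. \tag{1}$$
The angle of the pair is thus $\arccos\frac{\mu-1}{\mu+1}$, so $\mu$ has the same meaning as in [4].

### 2.1 Critical pairs in $\mathcal E(A)$

The next lemma is due to Iusem and Seeger [5]; see also [4, Theorem 2]. A proof is included for completeness.

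**Lemma 1.** *Every proper critical pair of $\mathcal E(A)$ has the form $\bar u=(y,s)$, $\bar v=(-y,s)$, where $y\ne0$, $s>0$, and*
$$Ay=\mu y,\qquad y^TAy=s^2=\frac{1+c}{2}.$$

**Proof.** Consider the symmetric invertible map $J(x,r)=(-Ax,r)$. Near any of its nonzero points, $\mathcal E(A)$ is defined by the single constraint $\langle w,Jw\rangle\ge0$, whose gradient $2Jw$ is nonzero.

The vector $\bar v-c\bar u$ is nonzero, belongs to $\mathcal E(A)^+$, and is orthogonal to $\bar u$. Hence $\bar u$ minimizes the nonzero linear form $\langle\bar v-c\bar u,\cdot\rangle$ over $\mathcal E(A)$, and the constraint must be active at $\bar u$. The same holds with $\bar u,\bar v$ exchanged. By the Lagrange multiplier rule,
$$\bar v-c\bar u=\alpha J\bar u,\qquad \bar u-c\bar v=\beta J\bar v$$
for some $\alpha,\beta>0$. Taking inner products with $\bar v$ and $\bar u$, respectively, gives $\alpha\langle J\bar u,\bar v\rangle=1-c^2=\beta\langle J\bar u,\bar v\rangle$, so $\alpha=\beta$. Adding and subtracting the two equations yields
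$$\alpha J(\bar u+\bar v)=(1-c)(\bar u+\bar v),\qquad \alpha J(\bar u-\bar v)=-(1+c)(\bar u-\bar v).$$
The only positive eigenvalue of $J$ is $1$, with eigenspace $\{0\}\times\mathbb R$. The first equation therefore gives $\alpha=1-c$ and $\bar u+\bar v=(0,2s)$, where $s>0$. The second then gives $\bar u-\bar v=(2y,0)$ with $y\neq0$ and $Ay=\mu y$. Finally, $y^TAy=s^2$ because the constraint is active, and $4s^2=\|\bar u+\bar v\|^2=2+2c$. □

### 2.2 Nash angular equilibria in $\mathcal E(A)$

**Theorem 1** (Iusem and Seeger [4, Theorem 3]). *Let $(\bar u,\bar v)$ be a proper critical pair of $\mathcal E(A)$, with associated eigenvalue $\mu$ given by* (1). *The following statements are equivalent:*

(a) *$(\bar u,\bar v)$ is a Nash angular equilibrium of $\mathcal E(A)$;*

(b) *the minimum of $\langle\cdot,\bar v\rangle$ on $\mathcal E(A)\cap\Sigma_{n+1}$ is attained at $\bar u$;*

(c) *the minimum of $\langle\bar u,\cdot\rangle$ on $\mathcal E(A)\cap\Sigma_{n+1}$ is attained at $\bar v$;*

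(d) *$\mu\le1+2\mu_{\min}(A)$.*

**Proof.** Take $y,s$ as in Lemma 1. The isometry $(x,r)\mapsto(-x,r)$ preserves the cone and exchanges $\bar u$ with $\bar v$. Hence (b) and (c) are equivalent to each other and to their conjunction (a). By homogeneity, (c) says that
$$\langle\bar u,w\rangle\ge c\|w\|\qquad\text{for all } w\in\mathcal E(A). \tag{2}$$
If $c\le0$, then $\mu\le1$ and (d) holds. So does (2), since criticality and the Cauchy–Schwarz inequality give
$$\langle\bar u,w\rangle\ge c\langle\bar v,w\rangle\ge c\|w\|. \tag{3}$$
It remains to show that (2) is equivalent to (d) when $c>0$.

*Step 1: Coordinates attached to the pair.* Every $w\in\mathbb R^{n+1}$ can be written uniquely as
$$w=a\bar u+b\bar v+(z,0)=\big((a-b)y+z,\ (a+b)s\big),\qquad a,b\in\mathbb R,\quad z\in y^\perp .$$
Since $z^TAy=0$, this vector lies in $\mathcal E(A)$ if and only if $a+b\ge0$ and $(a-b)^2s^2+z^TAz\le(a+b)^2s^2$. As $4s^2=2(1+c)$, these conditions amount to
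$$a\ge0,\qquad b\ge0,\qquad z^TAz\le2(1+c)\,ab. \tag{4}$$

*Step 2: Squaring.* In these coordinates,
$$\langle\bar u,w\rangle=a+cb,\qquad \|w\|^2=a^2+b^2+2cab+\|z\|^2 .$$
Because $c>0$, both sides of (2) are nonnegative on the cone. Squaring shows that (2) holds if and only if
$$c^2\|z\|^2\le(1-c^2)(a^2+2cab) \tag{5}$$
for all $a,b,z$ satisfying (4).

Let $\nu$ be the smallest eigenvalue of $A$ on the invariant subspace $y^\perp$, which is nonzero because $n\ge2$. For fixed $a,b\ge0$, the largest value of $\|z\|^2$ allowed by (4) is $2(1+c)ab/\nu$. Insert this value in (5), divide by $1-c^2$, and use $2c/(1-c)=\mu-1$. It follows that (2) is equivalent to
$$\frac c\nu\,(\mu-1-2\nu)\,ab\le a^2\qquad\text{for all } a,b\ge0. \tag{6}$$
This is true if $\mu\le1+2\nu$. Otherwise it fails for $a=1$ and $b$ large. Finally, $\mu\le1+2\nu$ is the same as (d), because $\mu_{\min}(A)=\min\{\mu,\nu\}$ and $\mu\le1+2\mu$ always holds. □

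The same formulas describe the set of minimizers. The second assertion below is already implicit in Steps 1 and 2 of the proof in [4].

**Corollary 1.** *Let $(\bar u,\bar v)$ be a proper critical pair of $\mathcal E(A)$. If* (d) *holds, even with equality, then $\bar v$ is the only minimizer of $\langle\bar u,\cdot\rangle$ on $\mathcal E(A)\cap\Sigma_{n+1}$. If* (d) *fails, then $\bar v$ is not a local minimizer.*

**Proof.** Note that Step 1 does not use the sign of $c$. Assume (d), and let $w$ be a minimizer, so that $\langle\bar u,w\rangle=c$. If $c\le0$, equality in (3) gives $0=\langle\bar u-c\bar v,w\rangle=(1-c^2)a$. If $c>0$, equality holds in (5), whereas (6), and hence (5), is strict for $a>0$. In both cases $a=0$. Then $z=0$ by (4), and $w=\bar v$.

If (d) fails, then $c>0$, and the inequality in (6) is violated for $b=1$ and all small $a>0$. Choose $z$ of largest norm subject to (4). The resulting vectors $w\in\mathcal E(A)$ satisfy $\langle\bar u,w\rangle<c\|w\|$, and $w/\|w\|\to\bar v$ as $a\to0$. □

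The metric form of the theorem, [4, Corollary 1], is recovered as well.

**Corollary 2.** *A proper critical pair $(\bar u,\bar v)$ of $\mathcal E(A)$ is a Nash angular equilibrium if and only if*
$$\sqrt2\,\|\bar u-\bar v\|\ge\operatorname{diam}\big(\mathcal E(A)\cap\Sigma_{n+1}\big).$$

**Proof.** Put $m=\mu_{\min}(A)$. By (1) and Lemma 1, every proper critical pair satisfies
$$\|\bar u-\bar v\|^2=2-2c=\frac4{1+\mu}\le\frac4{1+m}.$$
The diameter is attained at an antipodal pair. Such a pair is critical, and it is proper because the cone is pointed and is not a half-line. So the squared diameter is at most $4/(1+m)$. The vectors $(\pm q,\sqrt m)/\sqrt{1+m}$, with $q$ a unit eigenvector of $A$ for $m$, attain this bound. The stated inequality thus reads $8/(1+\mu)\ge4/(1+m)$, which is (d). □
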